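# An Inverse Theorem for the Subsampled Randomized Hadamard Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subsampled randomized Hadamard transform (SRHT) is a standard sketch for least-squares problems. In the worst case it needs $m\asymp d\log d$ rows to embed an $n\times d$ matrix, and its exact asymptotic analyses assume that the data are first randomly permuted. We determine on which matrices the original, unpermuted transform has the limiting spectrum of a Haar sketch. Let $d\to\infty$, $d/m\to\rho\in(0,1)$ and $m/n\to\xi\in[0,1)$, and index the rows by $\mathbb F_2^k$. The two limiting spectra agree if and only if the leverage of every affine subspace of at most $d$ rows exceeds its uniform share by at most $o(d)$. For tall matrices we also control the extreme eigenvalues. If $n\ge d\log^{16}d$ and no such subspace has leverage above $d/\log^{C}d$, then the smallest eigenvalue converges to the Marchenko–Pastur edge, and the iterative Hessian sketch has asymptotic rate $\rho$ from any starting point. If both margins are powers of $d$, then $O(d/\varepsilon^2)$ rows give a subspace embedding. Individual leverage scores may be as large as one.

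## 1 Introduction

Sketching replaces a large data matrix by a small random compression. We study it for the least-squares problem
$$x^*=\operatorname*{argmin}_{x\in\mathbb R^d}\Big\{f(x)=\tfrac12\|Ax-b\|^2\Big\},$$
where $A\in\mathbb R^{n\times d}$ has rank $d$. The iterative Hessian sketch (IHS) [19] draws independent sketches $S_t$ and sets
$$x_{t+1}=x_t-\mu\,(A^\top S_t^\top S_tA)^{-1}\nabla f(x_t).\tag{1}$$
Its behavior is governed by the spectrum of $M_S=U^\top S^\top SU$, where the columns of $U$ are an orthonormal basis of the range of $A$.

The classical SRHT [2, 22] is
$$S=m^{-1/2}BHD.$$
Here $n=2^k$, and $H_{ax}=(-1)^{a\cdot x}$ for $a,x\in\mathbb F_2^k$. The diagonal matrices $D$ and $B$ hold independent random signs and independent Bernoulli$(m/n)$ variables. Zero rows are discarded.

Tropp [22] proved that $O((d+\log n)\log d)$ rows suffice for every $U$. He also showed, by a coupon-collector example, that the factor $\log d$ cannot be removed. Better guarantees for all inputs come from changing the transform. Dobriban and Liu [9] and Lacotte, Liu, Dobriban and Pilanci [17] first permute the rows of $A$ at random. Using the freeness results of Anderson and Farrell [3], they obtain the limiting spectrum of a Haar sketch, and [17] derives from it the step size and rate of (1). Yang [25] recently proved that two rounds of $HD$ give an embedding with $O(d/\varepsilon^2)$ rows.

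In [17], the stated purpose of the permutation is to remove non-uniformity in the data. Our goal is to identify this non-uniformity, and so to find the inputs on which the classical transform already works.

Let $\ell_x=(UU^\top)_{xx}$ be the leverage scores, and write $\ell(W)=\sum_{x\in W}\ell_x$. With $\gamma=d/n$, define
$$\mathcal E=\frac1{d^3}\sum_{x+y+z+w=0}\ell_x\ell_y\ell_z\ell_w,\qquad \omega=\mathcal E-\gamma,\qquad \alpha=\max_{|W|\le d}\frac{\ell(W)-\gamma|W|}{d},$$
where $W$ ranges over affine subspaces of $\mathbb F_2^k$. We call $\mathcal E$ the *additive energy* of the leverage scores. It satisfies $\gamma\le\mathcal E\le\max_x\ell_x$, and $\omega=0$ when the scores are equal.

All limits are taken along arbitrary deterministic sequences of matrices with
$$d\to\infty,\qquad d/m\to\rho\in(0,1),\qquad m/n\to\xi\in[0,1).$$
We write $L=\log d$, $r=m/d$ and $p=m/n$. Constants $c,C>0$ may change from line to line.

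### 1.1 Overview of results and remaining questions

Our first result (Theorem 3.1) holds for every $\xi\in[0,1)$:
$$M_S\text{ has the Haar limiting spectrum}\iff\omega\to0\iff\alpha\to0.$$
In the coupon-collector example, all the leverage lies on an affine subspace of $d$ rows. The theorem shows that every departure from the Haar law comes from excess leverage on such a subspace.

A limiting spectrum does not guarantee that $M_S$ is invertible. Our second result (Theorem 4.1) gives $\lambda_{\min}(M_S)\to(1-\sqrt\rho)^2$ whenever $\mathcal E=o(L^{-15})$, together with a bound on $\lambda_{\max}$ of the correct order. Thus, on tall matrices without this additive structure, any fixed oversampling factor above one suffices for the IHS (Theorem 4.3).

The closest results on the limiting spectrum are sufficient conditions. Babadi and Tarokh [4] and Xia and Xiong [24] obtain the Marchenko–Pastur law from linear codes. The hypothesis of [24], dual distance at least five, corresponds to a coordinate subspace whose index set has no nontrivial additive quadruple. Farrell [10] treats random coordinate subspaces, and Kunisky [16] treats tight frames with inner products $n^{-1/2+o(1)}$.

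For the smallest eigenvalue, Oliveira's bound [18] needs bounded fourth moments of the marginals when $m=O(d)$. The sharp theorem of Chafaï and Tikhomirov [8] needs uniform integrability of their squares. Both conditions fail for the SRHT as soon as the range of $A$ contains the coordinate vectors of an affine subspace of growing size. We reach the sharp edge with fourth moments as large as $o(d/L^5)$ (Lemma 4.4). The proof builds on the barrier method of [6, 20].

Two questions remain open here. First, our eigenvalue and IHS theorems need $n/d\gg L^{15}$; for $\xi>0$ we characterize only the limiting spectrum. Second, we do not determine the best exponent in the condition $\mathcal E=o(L^{-15})$. It is at least $3$ (Section 6).

## 2 Technical Background

The empirical spectral distribution (e.s.d.) of a symmetric matrix is the uniform measure on its eigenvalues. Its spectral measure at a unit vector $v$ weights each eigenvalue by the squared component of $v$ in its eigenspace.

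Let $F_{\rho,\xi}$ be the limiting e.s.d. of $M_S$ for a Haar sketch scaled so that $\mathbb E S^\top S=I$. This is a rescaled Wachter law when $\xi>0$. When $\xi=0$ it is the Marchenko–Pastur law, whose support has endpoints $(1\pm\sqrt\rho)^2$ and whose first two inverse moments are $(1-\rho)^{-1}$ and $(1-\rho)^{-3}$.

We use the following results. Here $E(f)=\sum_{x+y+z+w=0}f_xf_yf_zf_w$, and $J\subseteq\mathbb F_2^k$ is nonempty.

* **Two projections** [16, Theorem 1.5]. Suppose the normalized expected traces of random $n\times n$ orthogonal projections $\Pi_1,\Pi_2$ tend to $q_1,q_2\in(0,1)$. If $n^{-1}\mathbb E\operatorname{tr}[((\Pi_1-q_1I)(\Pi_2-q_2I))^j]\to0$ for all $j\ge1$, then the expected e.s.d. of $\Pi_1\Pi_2\Pi_1$ has the same limit as for independent Haar projections.
* **Balog–Szemerédi–Gowers** (see [21]). If $E(1_J)\ge|J|^3/K$, then some $J'\subseteq J$ has $|J'|\ge cK^{-C}|J|$ and $|J'+J'|\le CK^C|J'|$.
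* **Polynomial Freiman–Ruzsa** (Gowers, Green, Manners and Tao [12]). If $|J+J|\le K|J|$, then $J$ is covered by at most $2K^{12}$ cosets of a subspace of size at most $|J|$.

We view the SRHT as sampling from a tight frame. Let $u_a^\top$ be row $a$ of $d^{-1/2}HDU$, and put $P_a=u_au_a^\top$. Then $rM_S=\sum_aB_aP_a$. Define
$$\hat\ell(s)=\frac1d\sum_x(-1)^{s\cdot x}\ell_x,\qquad Z_{ab}=\langle u_a,u_b\rangle-\hat\ell(a+b).$$
Fourier inversion gives $\mathcal E=\gamma\sum_s\hat\ell(s)^4$ and $\omega=\gamma\sum_{s\ne0}\hat\ell(s)^4$.

For $\eta\ge\max(\gamma,1/d)$, call a sequence of frames $(u_a)$ with index sets $\mathcal G$ *$\eta$-regular* if
$$\gamma\sum_aP_a=I,\qquad \max_{a\in\mathcal G}\big|\|u_a\|^2-1\big|\to0,\qquad \gamma\sum_{a\notin\mathcal G}\|u_a\|^2\le\frac1d,$$
and
$$\gamma\sum_{a\in\mathcal G}\langle u_a,v\rangle^4\le\eta\|v\|^4\quad\text{for all }v.\tag{2}$$
For such a frame we write $X=\sum_{a\in\mathcal G}B_aP_a$.

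**Lemma 2.1 (The SRHT frame).** *With probability $1-o(1)$ over $D$, there is a set $\mathcal G$ with $|\mathcal G^c|\le n/d^2$ such that*
$$|Z_{aa}|\le d^{-1/4},\qquad \gamma\sum_bZ_{ab}^4\le d^{-1/2}\qquad(a\in\mathcal G),\tag{3}$$
*and the frame is $\eta$-regular with $\eta=6(\mathcal E+d^{-1/2})^{1/3}$. If $\xi>0$, then also $\max_{a,b}|Z_{ab}|\le d^{-1/4}$ with probability $1-o(1)$.*

The proof is in Appendix B.1. A row outside $\mathcal G$ is sampled with probability at most $m/d^2$. Hence $M_S=X/r$ with probability $1-o(1)$.

## 3 Sketching without a permutation: the limiting spectrum

**Theorem 3.1 (Characterization of the Haar limit).** *The following are equivalent.*

1. *The e.s.d. of $M_S$ converges weakly in probability to $F_{\rho,\xi}$.*
2. *$\omega\to0$.*
3. *$\alpha\to0$.*

The proof (Appendix A.1) has two parts. The analytic part shows that $\omega$ is the only input-dependent term in the limiting fourth moment, and that $\omega\to0$ forces the whole law. A fourth-moment calculation of this kind appears for general frames in [13]. The combinatorial part is the following lemma, proved in Appendix B.2.

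**Lemma 3.2 (Energy and affine subspaces).** *There are absolute constants $c,C>0$ such that every $U$ satisfies $c\,\omega^C\le\alpha\le\omega^{1/4}$.*

The theorem explains the effect of the permutation in [9, 17]. A solution of $x+y+z+w=0$ consists either of two equal pairs or of four distinct points. The paired solutions contribute at most $3/d$ to $\mathcal E$. Four distinct rows, randomly placed, sum to zero with probability $1/(n-3)$. So after a random permutation, $\mathbb E\,\mathcal E\le3/d+d/(n-3)$, and $\mathbb E\,\omega\to0$ for every input.

## 4 Sketching without a permutation: extreme eigenvalues

**Theorem 4.1 (Extreme eigenvalues).** *Suppose that $\mathcal E=o(L^{-15})$, which in particular requires $n/d\gg L^{15}$. Then*
$$\lambda_{\min}(M_S)\to(1-\sqrt\rho)^2\quad\text{in probability}.$$
*Moreover, for an absolute constant $C$, with probability $1-o(1)$,*
$$\lambda_{\max}(M_S)\le(1+\sqrt\rho)^2+C\rho\Big(1+\frac{\log d}{\log(1/\mathcal E)}\Big).$$

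Lemma 3.2 turns this into a structural statement.

**Corollary 4.2 (Inverse theorem).** *Let $\Lambda$ be the largest leverage $\ell(W)$ of an affine subspace with $|W|\le d$. There are absolute constants $C_0,C$ such that the following hold.*

*(a) If $n\ge dL^{16}$ and $\Lambda\le d/L^{C_0}$, then $\mathcal E=o(L^{-15})$, so Theorem 4.1 applies.*

*(b) If $n\ge d^{1+\nu}$ and $\Lambda\le d^{1-\nu}$ for a fixed $\nu\in(0,1)$, then in addition $\lambda_{\max}(M_S)\le(1+\sqrt\rho)^2+C\rho/\nu$ with probability $1-o(1)$.*

In case (b), for fixed $\varepsilon\in(0,1)$, a sketch size $m=O(d/(\nu\varepsilon^2))$ puts all singular values of $SU$ in $[1-\varepsilon,1+\varepsilon]$ with probability $1-o(1)$.

**Theorem 4.3 (IHS with the classical SRHT).** *Suppose that $\mathcal E=o(L^{-15})$. Run (1) with independent classical SRHT sketches and $\mu=(1-\rho)^2$, from any $x_0\ne x^*$ chosen independently of the sketches. For every fixed $t$, the iterates up to $x_t$ are defined with probability $1-o(1)$, and*
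$$\frac{\|A(x_t-x^*)\|^2}{\|A(x_0-x^*)\|^2}\to\rho^t\quad\text{in probability}.$$

The rate $\rho$ is the limit of the Haar rate in [17] as $\xi\to0$. We use convergence in probability because $M_S$ is singular with positive probability at every finite size.

These results are proved in Appendix A.3. They rest on two facts about general frames.

**Lemma 4.4 (Edges under a weak fourth-moment bound).** *For deterministic $\eta$-regular frames with $\eta L^5\to0$, with probability $1-o(1)$,*
$$(\sqrt r-1)^2-o(1)\le\lambda_{\min}(X)\le\lambda_{\max}(X)\le(\sqrt r+1)^2+o(1)+\frac{31L}{\log(1/\eta)}.$$

**Lemma 4.5 (Isotropic law).** *For deterministic $\eta$-regular frames with $\eta\to0$, and any deterministic unit vectors $v$, the spectral measure of $X/r$ at $v$ converges weakly in probability to $F_{\rho,0}$. So does the e.s.d.*

Lemma 4.4 is the main technical step (Appendix A.2). We reveal the sampled rows one at a time and follow a resolvent $R$. The usual barrier potential $\operatorname{tr}R$ is replaced by two potentials for each row, $u_a^\top Ru_a$ and $u_a^\top R^2u_a$. Each arriving row is reweighted so that its Sherman–Morrison update has a fixed coefficient. The potentials then satisfy a closed Riccati inequality, whose blow-up time yields the Marchenko–Pastur edge. Rows whose potentials fluctuate too much are retired, and (2) shows that their total weight is small in operator norm.

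Lemma 4.5 is proved in Appendix B.3.

## 5 Complexity Analysis

Under Corollary 4.2(b), one sketch with $m=O(d)$ gives a preconditioner with bounded condition number, with probability $1-o(1)$. Sketching, factoring and running conjugate gradients to relative error $\varepsilon$ then cost
$$O\big(nd\log d+d^3+nd\log(1/\varepsilon)\big).$$
The worst-case sketch size would make the middle term $d^3\log d$. Under the weaker hypothesis of Theorem 4.1, the last term is multiplied by $(1+L/\log(1/\mathcal E))^{1/2}$. Given the leverage scores, one Walsh–Hadamard transform computes $\mathcal E$.

## 6 Examples

Take $n\ge d^4$, and let $W$ be a linear subspace of size $w$. The rows of $H$ fall into $w$ classes of size $n/w$ according to their restriction to $W$. Different classes are sampled independently.

**A logarithmic margin is necessary.** Choose $w\in[4m/L,8m/L]$. Let $U$ consist of the $w$ coordinate vectors of $W$, together with $d-w$ orthonormal characters supported on an affine hyperplane disjoint from $W$. Since $E^{1/4}$ is a norm,
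$$\mathcal E^{1/4}\le(w/d)^{3/4}+(2d/n)^{1/4},$$
so $\mathcal E=O(L^{-3})$. Each class is missed with probability $(1-p)^{n/w}\ge e^{-2m/w}\ge d^{-1/2}$. With probability $1-o(1)$ some class is missed, and then $M_S$ is singular.

**The bound on $\lambda_{\max}$ has the right order.** Choose $w\in[dL,d^2]$, and let $U$ consist of $d$ orthonormal characters supported on $W$. Then $\mathcal E=d/w$. Put $j=\lfloor L/(4\log(1/\mathcal E))\rfloor$ and suppose $j\ge1$. Since $j\le w/d$, a class has exactly $j$ sampled rows with probability at least
$$\tfrac12\big(m/(wj)\big)^j\ge\tfrac12(d/w)^{2j}\ge\tfrac12d^{-1/2}.$$
So with probability $1-o(1)$, some vector $u_a$ is sampled $j$ times, and $\lambda_{\max}(M_S)\ge(\rho-o(1))j$.

## A Proofs of main theorems

We condition on a sign matrix $D$ satisfying Lemma 2.1, and take $d$ large enough that $\|u_a\|^2\le2$ on $\mathcal G$.

Give each row an independent exponential clock of rate $\gamma$, and sample the row if its clock rings by time $T=-\gamma^{-1}\log(1-p)$. This produces the law of $B$. The time $T$ is bounded, and $T\to1/\rho$ when $\xi=0$.

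We use a standard exponential bound in the style of [1, 23]. Let $V_t$ be a bounded symmetric $d\times d$ process. It has velocity $\dot V$ between rings, and jumps by a predictable matrix $J_b$ when clock $b$ rings. We set $J_b=0$ once that clock has rung. Suppose that, for constants $\theta>0$ and $\beta\ge0$,
$$\theta\dot V+\gamma\sum_b(e^{\theta J_b}-I)\preceq\beta I\tag{4}$$
before a stopping time $\tau$. The Golden–Thompson inequality [11, 15] gives $\operatorname{tr}e^{\theta(V+J)}\le\operatorname{tr}(e^{\theta V}e^{\theta J})$. Hence $e^{-\beta t}\operatorname{tr}e^{\theta V_t}$, stopped at $\tau$, is a supermartingale. By the maximal inequality, with probability at least $1-1/d$,
$$\lambda_{\max}(V_t)\le\lambda_{\max}(V_0)+(\beta T+2L)/\theta\qquad\text{for all }t\le\tau\wedge T.\tag{5}$$

For the running sum of the sampled $P_a$ with $a\in\mathcal G$, condition (4) holds with $\theta=1$ and $\beta=4$. Therefore
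$$\mathbb E\operatorname{tr}e^X\le de^{4T},\qquad \mathbb P(\|X\|>4T+2L)\le1/d.\tag{6}$$

### A.1 Proof of Theorem 3.1

Lemma 3.2 shows that statements 2 and 3 are equivalent.

**Statement 2 implies statement 1.** If $\xi=0$, then $\mathcal E\to0$, and Lemmas 2.1 and 4.5 apply.

Suppose $\xi>0$. The matrix $\Pi=(\gamma\langle u_a,u_b\rangle)_{a,b}$ is a projection of rank $d$. Put $\Theta=\Pi-\gamma I$, so $\|\Theta\|\le1$. For $s\ne0$ we have $\hat\ell(s)^4\le\omega/\gamma$. By Lemma 2.1, $\epsilon:=\max_{a,b}|\Theta_{ab}|\to0$.

Expand $\mathbb E\operatorname{tr}[((B-pI)\Theta)^j]$ in cumulants of the variables $B_a-p$. The result is a linear combination, with bounded coefficients, of sums
$$\sum_{a\text{ constant on the blocks of }\pi}\Theta_{a_1a_2}\Theta_{a_2a_3}\cdots\Theta_{a_ja_1},\tag{7}$$
where $\pi$ is a partition of $\{1,\dots,j\}$ without singletons. Different blocks are allowed to take the same value.

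For fixed $a_1$, the sum (7) is a matrix entry of a product $\Theta O_j\cdots\Theta O_1$ of operators between tensor powers of $\mathbb R^n$. One tensor factor holds the current index, and $\Theta$ acts on it. The other factors store the labels of unfinished blocks. If $i$ is the first position of its block, $O_i$ copies the current index into a new factor. Otherwise $O_i$ keeps only the basis vectors whose current index equals the stored label, and erases that label if $i$ is the last position. Each $O_i$ has norm at most one.

Let $i$ be the first position that is not first in its block. Then $O_i\Theta O_{i-1}$ sends distinct basis vectors to distinct basis vectors, each multiplied by one entry of $\Theta$. Its norm is therefore at most $\epsilon$, and (7) is at most $n\epsilon$ in absolute value.

The two-projection theorem now applies to $B\Pi B$, whose nonzero eigenvalues are those of $pM_S$. So the expected e.s.d. of $M_S$ converges to $F_{\rho,\xi}$. Changing one $B_a$ changes its distribution function by at most $1/d$. The Efron–Stein inequality bounds the variance at each point by $m/d^2\to0$, which gives convergence in probability.

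**Statement 1 implies statement 2.** Let $X^\circ=X-\mathbb EX$, and note that $\|\mathbb EX-rI\|\to0$. The second and fourth cumulants of $B_a$ are $k_2=p(1-p)$ and $k_4=k_2(1-6k_2)$. With all sums over $\mathcal G$,
$$\mathbb E\operatorname{tr}(X^\circ)^4=k_4\sum_a\|u_a\|^8+2k_2^2\operatorname{tr}\Big(\sum_a\|u_a\|^2P_a\Big)^2+k_2^2\sum_{a,b}\langle u_a,u_b\rangle^4.$$
By (3), Minkowski's inequality and $|\mathcal G^c|=o(n)$, we have $(\gamma/n)\sum_{a,b}\langle u_a,u_b\rangle^4=\mathcal E+o(1)$. Consequently
$$\frac1d\mathbb E\operatorname{tr}(X^\circ)^4=\frac{k_4}\gamma+\frac{k_2^2}{\gamma^2}(2+\mathcal E)+o(1)=c_{\rho,\xi}+\frac{(1-\xi)^2}{\rho^2}\,\omega+o(1).$$
Here $c_{\rho,\xi}$ does not depend on $U$, and the error is uniform over the admissible $D$.

Average over these $D$. Under statement 1, the uniform integrability provided by (6) shows that the left side tends to $\rho^{-4}\int(\lambda-1)^4\,dF_{\rho,\xi}$. When $U$ consists of $d$ columns of $H/\sqrt n$, we have $\omega=0$, so statement 1 holds by the previous part. This identifies the limit as $c_{\rho,\xi}$. For any other sequence, statement 1 therefore forces $\omega\to0$. ∎

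### A.2 Proof of Lemma 4.4

Since $\gamma\le\eta\to0$, we have $T\to1/\rho$. We run one argument with $\sigma=1$ for the lower edge and $\sigma=-1$ for the upper edge.

Fix $0<g<g_\sigma:=1/(\rho^{-1/2}-\sigma)$. Then $0<g/(1+\sigma g)<\sqrt\rho$. For all sufficiently small $\delta>0$, we have $1+\sigma(g+2\delta)>0$, and
$$h=\frac{\sigma}{1+\sigma(g+2\delta)}\qquad\text{satisfies}\qquad h^2(g^2+2\delta)<\rho.$$
The solution of $y'=h^2y^2$ with $y(0)=g^2+2\delta$ is thus finite on $[0,1/\rho]$. Put $\Psi_0=2y(1/\rho)$. Choose $\theta_0>0$ with $\theta_0|h|\Psi_0\le1$ and $\theta_0h^2\Psi_0\le\delta/2$. Set
$$Q=g+1+2L/\theta_0,\qquad \kappa=C_1\sqrt{\eta L^3},$$
where $C_1$ is chosen in Step 3. By hypothesis, $\kappa Q\to0$. Constants $C$ below may depend on $g,\delta,\rho$, but not on $C_1$.

**The process.** Initially $R_0=gI$, and the rows of $\mathcal G$ are *active*. Between rings,
$$\dot R=(h-\delta)R^2.$$
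When the clock of an active row $b$ rings, $R$ jumps by $-hRP_bR$. Define
$$\phi_a=u_a^\top Ru_a,\qquad\psi_a=u_a^\top R^2u_a,\qquad G_{ab}=u_a^\top Ru_b,\qquad G'_{ab}=u_a^\top R^2u_b.$$
At that ring, the pair $(\phi_a,\psi_a)$ jumps by
$$\Delta_{ab}=\big(-hG_{ab}^2,\ -2hG_{ab}G'_{ab}+h^2G_{ab}^2\psi_b\big).$$

For $a\in\mathcal G$, let $N_a(t)\in\mathbb R^2$ be the sum of these jumps minus $\int_0^t\gamma\sum_{b\text{ active}}\Delta_{ab}\,ds$. Row $a$ is *retired* as soon as its own clock rings or $\|N_a\|\ge\delta$. From then on $N_a$ is frozen, including any jump made at the retirement time. Put
$$K_t=\gamma\sum_{a\text{ not active}}P_a,\qquad\text{so that}\qquad\gamma\sum_{a\text{ active}}P_a=I-K_t.$$
Stop the process at the first time $\tau$ when $\|R\|\ge Q$ or $\|K\|\ge\kappa$. We will show that $\tau>T$ with probability $1-o(1)$.

**Step 1: the potentials of active rows.** Suppose $t<\tau$, $t\le T$ and $R$ has been positive definite so far. Let $a$ be active and put $w=Ru_a$. The drift of $\phi_a$, including the mean rate of its jumps, is
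$$(h-\delta)\|w\|^2-h\,w^\top(I-K)w=-\delta\|w\|^2+h\,w^\top Kw\le0.$$
Hence $\phi_a\le g\|u_a\|^2+\delta\le g+2\delta$. In particular $h\phi_a<1$, so a jump preserves positive definiteness. The flow between jumps also preserves it. Thus $R\succ0$ throughout.

Let $\Psi(t)$ be the maximum of $\psi_a$ over active rows. The drift of $\psi_a$ is
$$-2\delta\,w^\top Rw+2h\,w^\top KRw+h^2\gamma\sum_{b\text{ active}}G_{ab}^2\psi_b\le2|h|\kappa Q\,\Psi+h^2\Psi^2.$$
It follows that
$$\Psi(t)\le g^2+2\delta+\int_0^t\big(h^2\Psi^2+2|h|\kappa Q\,\Psi\big)\,ds.$$
Since $\kappa Q\to0$ and $T\to1/\rho$, comparison with the corresponding differential equation gives $\Psi\le\Psi_0$ for large $d$.

**Step 2: the norm of $R$.** For active $b$, the jump $J_b=-hRP_bR$ satisfies $\|J_b\|\le|h|\Psi_0$ and $J_b^2\preceq h^2\Psi_0RP_bR$. We use $e^x\le1+x+x^2$ for $|x|\le1$. With $\theta=\theta_0$, the left side of (4) is at most
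$$\theta_0\big(-\delta+|h|\kappa+\theta_0h^2\Psi_0\big)R^2\preceq0.$$
By (5), with probability at least $1-1/d$, we have $\|R_t\|\le Q-1$ for all $t\le\tau\wedge T$.

**Step 3: the weight of retired rows.** Before $\tau$, active rows satisfy $\|Ru_a\|\le C$, $\|R^2u_a\|\le CL$ and
$$\|\Delta_{ab}\|\le C|G_{ab}|\big(|G_{ab}|+|G'_{ab}|\big).$$
The right side is symmetric in $a$ and $b$. The frame identity, (2) and Cauchy–Schwarz give, with all indices active,
$$\gamma\sum_b\|\Delta_{ab}\|\le CL,\qquad\gamma\sum_b\|\Delta_{ab}\|^2\le C\eta L^2,\qquad\gamma\sum_a\|\Delta_{ab}\|^2\le C\eta L^2.\tag{8}$$

The function $\chi(z)=\|z\|^2/(1+\|z\|^2)$ on $\mathbb R^2$ has bounded first and second derivatives. Consider
$$Y_t=\gamma\sum_{a\in\mathcal G}\chi(N_a(t))P_a.$$
When an active clock $b$ rings, $Y$ jumps by
$$J_b=\gamma\sum_{a\text{ active}}\big(\chi(N_a+\Delta_{ab})-\chi(N_a)\big)P_a.$$
In the drift of $Y$, the first-order Taylor terms cancel against the compensators of the $N_a$. The second bound in (8) then gives
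$$\dot Y+\gamma\sum_bJ_b\preceq C\eta L^2I.$$

Split $J_b=J_b^+-J_b^-$ according to the signs of its coefficients. For a unit vector $v$, Cauchy–Schwarz, (2) and the third bound in (8) give
$$v^\top J_b^\pm v\le C\gamma\sum_a\|\Delta_{ab}\|\langle u_a,v\rangle^2\le C\eta L.$$
Thus $\|J_b\|\le C\eta L$. Also $J_b^2\preceq2(J_b^+)^2+2(J_b^-)^2$, so the first bound in (8) yields
$$\gamma\sum_bJ_b^2\preceq C\eta L\,\gamma\sum_b(J_b^++J_b^-)\preceq C\eta L^2I.$$

Take $\theta=(\eta L)^{-1/2}$. For large $d$ we have $\theta\|J_b\|\le1$, and (4) holds with $\beta=C(\theta+\theta^2)\eta L^2$. By (5), with probability at least $1-1/d$,
$$\|Y_t\|\le C\sqrt{\eta L^3}\qquad\text{for all }t\le\tau\wedge T.$$

A row that is not active lies outside $\mathcal G$, or has been sampled, or has $\|N_a\|\ge\delta$. Hence
$$\|K_t\|\le\frac1d+\gamma\|X\|+\frac{1+\delta^2}{\delta^2}\|Y_t\|.$$
By (6) and $\max(\gamma,1/d)\le\eta$, this is at most $\kappa/2$ for a suitable $C_1$. Together with Step 2, this shows that $\tau>T$ with probability at least $1-3/d$.

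**Step 4: the edges.** Write $X=X^{\rm act}+X^{\rm ret}$, according to whether a row was still active when its clock rang. Between rings, $R^{-1}$ has velocity $-(h-\delta)I$. By the Sherman–Morrison formula, an active ring adds
$$\frac{h}{1-h\phi_b}P_b\preceq\sigma P_b$$
to $R^{-1}$. The inequality holds because the coefficient increases with $\phi_b$ and equals $\sigma$ at $\phi_b=g+2\delta$. On the event $\tau>T$, it follows that
$$0\prec R_T^{-1}\preceq\big(g^{-1}-(h-\delta)T\big)I+\sigma X^{\rm act}.$$
Let $d\to\infty$, then $\delta\to0$, then $g\to g_\sigma$. The number $(h-\delta)T-g^{-1}$ tends to $\sigma(\rho^{-1/2}-\sigma)^2$.

For $\sigma=1$, this proves the lower bound, since $X\succeq X^{\rm act}$. For $\sigma=-1$, it bounds $\|X^{\rm act}\|$ by $(\sqrt r+1)^2$ plus an arbitrarily small constant.

It remains to bound $X^{\rm ret}$. Before $\tau$, its running sum satisfies
$$\gamma\sum_b(e^{\theta J_b}-I)\preceq\theta e^{2\theta}K\preceq e^{3\theta}\kappa I.$$
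Apply (5) with $\theta=\frac13\log(1/\kappa)$ and $\beta=1$. For large $d$ we have $\kappa=C_1\eta^{1/5}(\eta L^5)^{3/10}\le\eta^{1/5}$. Hence, with probability $1-o(1)$,
$$\|X^{\rm ret}\|\le\frac{15(T+2L)}{\log(1/\eta)}\le\frac{31L}{\log(1/\eta)}.\qquad∎$$

### A.3 Proofs of Theorem 4.1, Corollary 4.2 and Theorem 4.3

Under the hypothesis of Theorem 4.1, Lemma 2.1 gives $\eta L^5\to0$. For large $d$ it also gives $\log(1/\eta)\ge\frac17\min\{L,\log(1/\mathcal E)\}$. Dividing the bounds of Lemma 4.4 by $r$ proves the bound on $\lambda_{\max}$ and the lower bound on $\lambda_{\min}$. Lemma 4.5 supplies the matching upper bound on $\lambda_{\min}$.

For the corollary, Lemma 3.2 and $\alpha\le\Lambda/d$ give
$$\mathcal E\le d/n+C(\Lambda/d)^{c}.$$
This is $O(L^{-16})$ in case (a), once $C_0$ is large enough. In case (b) it is at most $d^{-c'\nu}$ for large $d$, with $c'$ absolute.

For Theorem 4.3, the errors $e_t=U^\top A(x_t-x^*)$ satisfy $e_{t+1}=(I-\mu M_{S_t}^{-1})e_t$. So $\|e_{t+1}\|^2/\|e_t\|^2$ is the integral of $(1-\mu/\lambda)^2$ against the spectral measure of $M_{S_t}$ at $e_t/\|e_t\|$.

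This vector is independent of $S_t$. Lemma 4.5 holds for every sequence of unit vectors, and hence uniformly over them. By Theorem 4.1, with probability $1-o(1)$ the spectrum lies in $[\frac12(1-\sqrt\rho)^2,\infty)$, where the integrand is bounded and continuous. The ratio therefore converges in probability to
$$1-\frac{2\mu}{1-\rho}+\frac{\mu^2}{(1-\rho)^3}=\rho.$$
Multiplying $t$ such ratios completes the proof. ∎

## B Proofs of the auxiliary results

### B.1 Proof of Lemma 2.1

We have
$$Z_{ab}=\frac1d\sum_{x\ne y}H_{ax}H_{by}(UU^\top)_{xy}D_xD_y.$$
This is a centered quadratic form in independent signs, with variance at most $2/d$. Hypercontractivity [7] and Minkowski's inequality give, for fixed $q\ge2$,
$$\|Z_{ab}\|_{L^q}\le C_qd^{-1/2},\qquad\Big\|\gamma\sum_bZ_{ab}^4\Big\|_{L^q}\le C_q/d.$$

Let $\mathcal G$ be the set of rows satisfying (3). Taking $q=40$ gives $\mathbb P(a\notin\mathcal G)=O(d^{-10})$. Since $\|u_a\|^2=1+Z_{aa}$, Cauchy–Schwarz gives $\mathbb E\,\gamma\sum_{a\notin\mathcal G}\|u_a\|^2=O(d^{-4})$. Markov's inequality proves both bounds concerning $\mathcal G^c$. When $\xi>0$ we have $n=O(d)$, and a union bound controls every $Z_{ab}$.

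It remains to prove (2), which we do by the Halász–Montgomery large-values argument [14]. For $a\in\mathcal G$,
$$\gamma\sum_b\langle u_a,u_b\rangle^4\le\zeta:=8(\mathcal E+d^{-1/2}).$$
Fix a unit vector $v$. Let $J=\{a\in\mathcal G:|\langle u_a,v\rangle|>\lambda\}$ and $N(\lambda)=\gamma|J|$. Choosing signs to match those of $\langle u_a,v\rangle$ and applying Hölder's inequality,
$$\lambda^2N(\lambda)^2\le\Big\|\gamma\sum_{a\in J}\pm u_a\Big\|^2\le\gamma^2\sum_{a,b\in J}|\langle u_a,u_b\rangle|\le N(\lambda)^{7/4}\zeta^{1/4}.$$
So $N(\lambda)\le\zeta\lambda^{-8}$. In (2), the values at most $\lambda$ contribute at most $\lambda^2$, by the frame identity. The larger values contribute
$$\lambda^4N(\lambda)+\int_\lambda^\infty4s^3N(s)\,ds\le2\zeta\lambda^{-4}.$$
The choice $\lambda=\zeta^{1/6}$ gives a total of $3\zeta^{1/3}=\eta$. ∎

### B.2 Proof of Lemma 3.2

The Fourier transform of the indicator of an affine subspace $W$ is supported on $n/|W|$ frequencies, where it has modulus $|W|$. For $|W|\le d$, Parseval's identity and Hölder's inequality give
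$$|\ell(W)-\gamma|W||\le\frac{d|W|}{n}\Big(\frac n{|W|}\Big)^{3/4}\Big(\frac\omega\gamma\Big)^{1/4}\le d\,\omega^{1/4}.$$
This is the upper bound. For the lower bound, assume $\omega>0$. We combine two estimates.

First, let $b=\max_{s\ne0}|\hat\ell(s)|$. Then $\omega\le b^2\gamma\sum_s\hat\ell(s)^2=b^2\sum_x\ell_x^2/d\le b^2$. Some affine hyperplane has average leverage $\gamma(1+b)$. Partition it into affine subspaces of a common size between $d/2$ and $d$. One of them has at least this average, so
$$\alpha\ge\gamma\sqrt\omega/2.\tag{9}$$

Second, let $J=\{x:\ell_x>\omega/16\}$, so that $|J|\le16d/\omega$. We have $E(\ell)\ge\omega d^3$ and $E(\ell1_{J^c})\le\omega d^3/16$. Since $E^{1/4}$ is a norm and $0\le\ell\le1$,
$$E(1_J)\ge E(\ell1_J)\ge\omega d^3/16\ge(\omega/16)^4|J|^3.$$
As $E(1_J)\le|J|^3$, also $|J|\ge(\omega/16)^{1/3}d$.

Apply the Balog–Szemerédi–Gowers theorem to $J$, and then the polynomial Freiman–Ruzsa theorem to the resulting subset. This gives an affine subspace of size at most $16d/\omega$ that contains at least $c\,\omega^Cd$ points of $J$. Each of these points has leverage above $\omega/16$. Split the subspace into at most $32/\omega$ affine subspaces of size at most $d$, and keep the one with the largest leverage. We obtain
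$$\alpha\ge c_2\omega^{C_2}-\gamma\tag{10}$$
for absolute constants $c_2,C_2$. Use (10) if $\gamma\le c_2\omega^{C_2}/2$, and (9) otherwise. ∎

### B.3 Proof of Lemma 4.5

We use the leave-one-out resolvent method (see [5]). Fix $s>3/\sqrt\rho$. Let $R=(X+sI)^{-1}$ and $\bar R=\mathbb ER$. Let $R_a$ be the resolvent with row $a$ omitted, and put $q_a=u_a^\top R_au_a$. All sums are over $\mathcal G$, and $p=r\gamma=O(\eta)$.

We have $Ru_a=R_au_a/(1+B_aq_a)$ and $0\le q_a\le2$. Switching $B_a$ therefore changes $v^\top Rv$ by at most $\langle R_au_a,v\rangle^2\le9\langle u_a,Rv\rangle^2$. The Efron–Stein inequality and (2) give
$$\operatorname{Var}(v^\top Rv)\le Cp\sum_a\mathbb E\langle u_a,Rv\rangle^4\le C\eta\|v\|^4.\tag{11}$$

Since $R_a$ is independent of $B_a$, and $R=R_a$ when $B_a=0$,
$$I-s\bar R=p\sum_a\mathbb E\frac{P_aR_a}{1+q_a}=r\gamma\sum_a\mathbb E[y_aP_aR],\qquad y_a=\frac{1-B_a}{(1-p)(1+q_a)}.$$
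Put $\bar y_a=(1+u_a^\top\bar Ru_a)^{-1}$. By (11) with $v=u_a$, and $p=O(\eta)$, we have $\mathbb E(y_a-\bar y_a)^2\le C\eta$. For unit vectors $v,w$, Cauchy–Schwarz and the frame identity give
$$\Big|\gamma\sum_a\mathbb E\big[(y_a-\bar y_a)\langle v,u_a\rangle\langle u_a,Rw\rangle\big]\Big|\le C\sqrt\eta.$$
Hence $\|\bar R-\Gamma(\bar R)\|\to0$, where
$$\Gamma(V)=\Big(sI+r\gamma\sum_a\frac{P_a}{1+u_a^\top Vu_a}\Big)^{-1}.$$

On positive semidefinite matrices, $\Gamma$ has Lipschitz constant at most $2r/s^2<1/2$. Let $z>0$ solve $1/z=s+\rho^{-1}/(1+z)$. This is the Marchenko–Pastur equation, so $z=\int(\lambda/\rho+s)^{-1}\,dF_{\rho,0}(\lambda)$. Regularity gives $\|zI-\Gamma(zI)\|\to0$, and the contraction property then gives $\|\bar R-zI\|\to0$.

By (11), $v^\top Rv\to z$ in $L^2$, uniformly over unit vectors $v$. Averaging over a basis gives the same limit for $d^{-1}\operatorname{tr}R$. The Stieltjes transforms thus converge in probability for every $s$ in an interval, which implies both stated weak convergences. ∎
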